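\documentclass[twocolumn,secnumarabic,amssymb,nobibnotes,aps,prx]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\newtheorem{proposition}{Proposition}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\hp}{\widehat{\psi}}
\newcommand{\hH}{\widehat{\mathcal{H}}}

\begin{document}

\title{Convergence rates for variational Monte Carlo \\ by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Variational Monte Carlo (VMC) approximates a quantum ground state by taking preconditioned gradient steps on the energy.
Webber and Lindsey bounded the asymptotic rate of these iterations, for real and complex parameters, and deduced that their Rayleigh-Gauss-Newton (RGN) method can converge superlinearly.
We give a simpler proof of their theorem, with the same hypotheses and the same constant.
The proof evaluates a single scalar formula for the energy change at three steps.
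It treats real and complex parameters together, and it needs no expansion of the gradient, no recursion for the parameter error, and no Wirtinger calculus.
We also show that the superlinear convergence of RGN follows directly from the eigenvalue equation, with an explicit order.
\end{abstract}

\maketitle

\section{Introduction}

The ground state of a quantum many-body system is usually too large an object to store.
Variational Monte Carlo (VMC, \cite{becca}) therefore searches for the lowest energy in a parametric family of wavefunctions, such as a neural network \cite{carleo}.
Every parameter update is expensive, so it matters how much of the energy error an update removes.

Webber and Lindsey \cite{wl} answered this question in the absence of sampling noise.
Their main convergence theorem \cite[Prop.~2]{wl} bounds the ratio of successive energy errors by the squared mismatch between the preconditioner and the energy Hessian.
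It implies that their Rayleigh-Gauss-Newton (RGN) method converges superlinearly when the iterates approach the ground state and the penalization is sent to zero.
Later studies have compared RGN with first-order methods numerically \cite{peng} and have related VMC optimizers to eigensolvers in function space \cite{armegioiu,zhang}.

The proof in \cite{wl} is short, and it is the simplest earlier proof that we know.
It follows the classical strategy of linearizing the iteration \cite{ortega,nocedal}.
An expansion of the energy about the current parameters is first used to identify the Wirtinger gradient and Hessian.
Three more expansions are then made about the minimizer: one for the gradient, one for the energy, and one for the recursion satisfied by the parameter error.

There are also arguments that work with function values.
Polyak's argument \cite{polyak} is elementary, but it does not give the sharp constant.
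Taylor, Hendrickx, and Glineur \cite{taylor} obtained sharp nonasymptotic contraction factors by the more elaborate method of performance estimation, and Uschmajew and Vandereycken \cite{uv} carried their result over to preconditioned updates.

Here we show that the first expansion in \cite{wl} is enough, so that the other three can be dropped.
After a change of variables, it says that a step $\bm{z}$ changes the energy by $|\bm{u}+\bm{z}|^2-|\bm{u}|^2$ to leading order, where $\bm{u}$ is the rescaled gradient.
The best step removes the whole error, so the error is $|\bm{u}|^2$ before the step and $|\bm{u}+\bm{z}|^2$ after it.
The theorem is a bound on the quotient of these two numbers.

The ingredients are classical.
Estimating the optimality gap by minimizing quadratic bounds is a textbook device \cite[Sec.~9.1.2]{boyd}, and $|\bm{u}|$ is a Newton decrement \cite[Sec.~9.5.1]{boyd} with the Hessian frozen at the minimizer.
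Comparing an update with the Newton step is the viewpoint of \cite{dennis,dembo}.
The energy expansion, which we rederive, is due to \cite{wl}, as is the observation that its second-derivative term vanishes at an eigenstate.
Our contribution is to combine these ideas so that the sharp rate follows without linearizing the iteration.
We do not revisit the separate result of \cite{wl} on sampling error.

Section \ref{sec:vmc} sets up the problem,
Section \ref{sec:optimization} derives the energy formula and states the convergence results,
and Section \ref{sec:conclusion} summarizes.
Appendix \ref{sec:proofs} contains the convergence proofs.

We write $\overline{\bm{v}}$ and $\bm{v}^{\ast}$ for the conjugate and conjugate transpose, $\Re$ for the real part, $|\cdot|$ for the Euclidean norm, and $\lVert\cdot\rVert_2$ for the spectral norm.
Wavefunctions have norm $\lVert\cdot\rVert$ and an inner product $\langle\cdot,\cdot\rangle$ that is conjugate-linear in its first argument.

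\section{Overview of VMC optimization}\label{sec:vmc}

Let $\mathcal{H}$ be a self-adjoint Hamiltonian, and let $\psi_{\bth}\neq 0$ be a family of wavefunctions with $\bth\in\mathbb{R}^d$ or $\bth\in\mathbb{C}^d$.
The objective is the energy
\begin{equation}
\mathcal{E}(\bth)=\frac{\langle\psi_{\bth},\mathcal{H}\psi_{\bth}\rangle}{\langle\psi_{\bth},\psi_{\bth}\rangle}.
\end{equation}
To describe a step $\bd$ from a base point $\bth$, we follow \cite{wl} in using the intermediate normalization
\begin{equation}
\label{eq:normalization}
\hp_{\bth+\bd}=\frac{\langle\psi_{\bth},\psi_{\bth}\rangle}{\langle\psi_{\bth},\psi_{\bth+\bd}\rangle}\,\psi_{\bth+\bd}.
\end{equation}
Let $\hp$, $\hp_j$, and $\hp_{jk}$ be its value and its first and second derivatives in $\bd$ at $\bd=\bm{0}$.
With $\hH=\mathcal{H}-\mathcal{E}(\bth)$, define the following functions of $\bth$:
\begin{equation}
\label{eq:definitions}
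\begin{aligned}
\bm{g}_j&=\frac{\langle\hp_j,\hH\hp\rangle}{\lVert\hp\rVert^2},
&\quad
\bm{H}_{jk}&=\frac{\langle\hp_j,\hH\hp_k\rangle}{\lVert\hp\rVert^2},\\
\bm{J}_{jk}&=\frac{\langle\hp_{jk},\hH\hp\rangle}{\lVert\hp\rVert^2},
&\quad
\bm{S}_{jk}&=\frac{\langle\hp_j,\hp_k\rangle}{\lVert\hp\rVert^2}.
\end{aligned}
\end{equation}
If the parameters are real and the wavefunctions are complex, we take real parts in \eqref{eq:definitions}.

As in \cite{wl}, the parametrization is assumed to be locally analytic.
We may impose this on $\psi_{\bth}$ itself, since rescaling $\psi_{\bth}$ by a $\bth$-dependent scalar changes neither $\mathcal{E}$ nor \eqref{eq:definitions}.
For unbounded $\mathcal{H}$, analyticity is understood in the graph norm or the form norm, so that Taylor series can be inserted into $\langle\cdot,\mathcal{H}\,\cdot\rangle$, as they are in \cite{wl}.

The optimizers under study take the form
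\begin{equation}
\label{eq:update}
\bm{P}_i\,(\bth^{i+1}-\bth^i)=-\bm{g}(\bth^i),
\end{equation}
with positive definite preconditioners $\bm{P}_i$.
Gradient descent uses $\epsilon_i^{-1}\bm{I}$, natural gradient descent uses $\epsilon_i^{-1}(\bm{S}(\bth^i)+\eta_i\bm{I})$, and RGN uses
\begin{equation}
\label{eq:rgn}
\bm{P}_i=\bm{H}(\bth^i)+\epsilon_i^{-1}\big(\bm{S}(\bth^i)+\eta_i\bm{I}\big),
\end{equation}
where $\epsilon_i,\eta_i>0$ control the penalization.

\section{Optimization analysis}\label{sec:optimization}

This section derives one formula for the energy change and states the convergence rates that follow from it.
All updates are exact, and $\bth^{\star}$ denotes a local minimizer of $\mathcal{E}$.

\subsection{The energy change in one step}

For complex parameters, the theorem of \cite{wl} is expressed through matrices of doubled size (see \cite{kd} for background).
To cover both cases at once, we set
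\begin{equation}
\tilde{\bm{v}}=\bm{v},\qquad \tilde{\bm{P}}=\bm{P},\qquad \bm{W}=\bm{H}+\bm{J}
\end{equation}
for real parameters, and
\begin{equation}
\tilde{\bm{v}}=\tfrac{1}{\sqrt2}\big(\begin{smallmatrix}\bm{v}\\ \overline{\bm{v}}\end{smallmatrix}\big),\quad
\tilde{\bm{P}}=\big(\begin{smallmatrix}\bm{P}&\bm{0}\\ \bm{0}&\overline{\bm{P}}\end{smallmatrix}\big),\quad
\bm{W}=\big(\begin{smallmatrix}\bm{H}&\bm{J}\\ \overline{\bm{J}}&\overline{\bm{H}}\end{smallmatrix}\big)
\end{equation}
for complex parameters.
Here $\bm{H}$ and $\bm{J}$ are evaluated at $\bth^{\star}$, so the Hermitian matrix $\bm{W}$ is the one assumed positive definite in \cite{wl}.
In both cases,
\begin{equation}
\label{eq:dictionary}
\tilde{\bm{v}}^{\ast}\tilde{\bm{w}}=\Re(\bm{v}^{\ast}\bm{w}),\qquad
\bm{W}\tilde{\bm{v}}=(\bm{H}\bm{v}+\bm{J}\overline{\bm{v}})^{\sim}.
\end{equation}
When $\bm{W}$ is positive definite, the real-linear map $\bm{v}\mapsto\bm{H}\bm{v}+\bm{J}\overline{\bm{v}}$ is injective and hence onto.
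Thus $\bm{W}\tilde{\bd}=-\tilde{\bm{g}}(\bth)$ has a solution $\bd$, which we call the \emph{Newton step} from $\bth$.

\begin{proposition}\label{prop:energy}
If $\bm{W}$ is positive definite, then
\begin{equation}
\label{eq:energy}
\mathcal{E}(\bth+\bd)-\mathcal{E}(\bth)
=2\,\tilde{\bm{g}}(\bth)^{\ast}\tilde{\bd}+c\,\tilde{\bd}^{\ast}\bm{W}\tilde{\bd},
\end{equation}
where the real number $c=c(\bth,\bd)$ tends to $1$ as $(\bth,\bd)\to(\bth^{\star},\bm{0})$.
\end{proposition}

\begin{proof}
By \eqref{eq:normalization}, the increment $\phi=\hp_{\bth+\bd}-\hp$ is orthogonal to $\hp$.
Since $\langle\hp,\hH\hp\rangle=0$, we have
\begin{equation*}
\mathcal{E}(\bth+\bd)-\mathcal{E}(\bth)
=\frac{2\Re\langle\phi,\hH\hp\rangle+\langle\phi,\hH\phi\rangle}{\lVert\hp\rVert^2+\lVert\phi\rVert^2}.
\end{equation*}
Insert $\phi=\sum_j\bd_j\hp_j+\frac12\sum_{jk}\bd_j\bd_k\hp_{jk}+\mathcal{O}(|\bd|^3)$.
This holds uniformly for $\bth$ near $\bth^{\star}$, because \eqref{eq:normalization} is jointly smooth in $(\bth,\bd)$.
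The quotient becomes
\begin{equation*}
2\Re(\bd^{\ast}\bm{g})+\Re\,\bd^{\ast}(\bm{H}\bd+\bm{J}\overline{\bd})+\mathcal{O}(|\bd|^3),
\end{equation*}
with coefficients evaluated at $\bth$.
Evaluating $\bm{H}$ and $\bm{J}$ at $\bth^{\star}$ instead changes this by $o(|\bd|^2)$.
By \eqref{eq:dictionary}, the result is $2\tilde{\bm{g}}^{\ast}\tilde{\bd}+\tilde{\bd}^{\ast}\bm{W}\tilde{\bd}+o(|\bd|^2)$, and positive definiteness lets us absorb the remainder into $c$.
\end{proof}

Proposition \ref{prop:energy} collects all the nonlinearity of the problem in the single number $c$.
It is the only approximation needed for the main theorem.

\subsection{Convergence rate analysis}

We denote the energy errors by
\begin{equation}
e_i=\mathcal{E}(\bth^i)-\mathcal{E}(\bth^{\star})
\end{equation}
and suppose that they are nonzero, so that their ratios are defined.
The next statement is \cite[Prop.~2]{wl}, with its real and complex cases written as one.

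\begin{proposition}[Webber and Lindsey]\label{prop:rate}
Let the iterates \eqref{eq:update} converge to a local minimizer $\bth^{\star}$ at which $\bm{W}$ is positive definite.
Then
\begin{equation}
\label{eq:rate}
\limsup_{i\to\infty}\frac{e_{i+1}}{e_i}
\le\limsup_{i\to\infty}\big\lVert\bm{I}-\bm{W}^{\frac12}\tilde{\bm{P}}_i^{-1}\bm{W}^{\frac12}\big\rVert_2^2.
\end{equation}
\end{proposition}

\begin{proof}
The argument is in Appendix \ref{sec:proofs}.
\end{proof}

The proof evaluates \eqref{eq:energy} at the step to the minimizer, at the Newton step, and at the step actually taken.
It does not require the energies to decrease or the right side of \eqref{eq:rate} to be less than one.
It also applies to any invertible preconditioners and any $C^2$ objective, for which \eqref{eq:energy} is Taylor's theorem.

The sharp constant comes from measuring the gradient in the metric of $\bm{W}$.
Polyak's argument would measure it in the metric of $\bm{P}_i$ and would bound the energy decrease and the energy error by separate extreme eigenvalues.
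If the norm in \eqref{eq:rate} is $\rho<1$, this guarantees only the factor $2\rho-\rho^2$.
In the metric of $\bm{W}$, both quantities are known exactly to leading order, and we obtain $\rho^2$.

\subsection{Superlinear convergence of RGN}

Suppose now that $\psi_{\bth^{\star}}$ is the ground state.
Then $\hH\hp=0$ at $\bth^{\star}$, so $\bm{J}(\bth^{\star})=\bm{0}$ by \eqref{eq:definitions}.
If $\epsilon_i\to\infty$ and $\eta_i$ is bounded, the RGN preconditioners \eqref{eq:rgn} satisfy $\tilde{\bm{P}}_i\to\bm{W}$.
Proposition \ref{prop:rate} then gives $e_{i+1}/e_i\to0$, which is the superlinear convergence established in \cite{wl}.

A reader interested only in RGN can bypass Proposition \ref{prop:rate} altogether.
The eigenvalue equation shows that the step to the ground state nearly solves the RGN linear system, and this yields a more precise conclusion.

\begin{proposition}\label{prop:rgn}
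Let the RGN iterates converge to $\bth^{\star}$, where $\psi_{\bth^{\star}}$ is the ground state and $\bm{W}$ is positive definite.
If $\epsilon_i\to\infty$ and $\eta_i$ is bounded, then
\begin{equation}
\label{eq:order}
\frac{e_{i+1}}{e_i}=\mathcal{O}\big(e_i+\epsilon_i^{-2}\big).
\end{equation}
\end{proposition}

\begin{proof}
This argument is also in Appendix \ref{sec:proofs}.
\end{proof}

In particular, the energy converges quadratically when $\epsilon_i^{-2}=\mathcal{O}(e_i)$.
The proof adapts the usual analysis of Gauss-Newton for zero-residual least squares \cite[Sec.~10.3]{nocedal}.
It is close in spirit to the fact that the linear method is exact when its trial space contains the ground state \cite{nightingale}.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of Webber and Lindsey follows from their energy expansion alone.
Minimizing the expansion identifies the current energy error, and evaluating it at the update identifies the next one.
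Since only energies are compared, the gradient is never differentiated, and one argument serves for real and complex parameters.

Like the original theorem, our results assume exact updates and convergence to a nondegenerate minimizer.
Sampling noise and redundant parametrizations both occur in practice \cite{peng}, and each calls for further analysis.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Put $\bm{M}_i=\bm{I}-\bm{W}^{\frac12}\tilde{\bm{P}}_i^{-1}\bm{W}^{\frac12}$.
We may assume these matrices are bounded, since otherwise the right side of \eqref{eq:rate} is infinite.
In the variables $\bm{u}_i=\bm{W}^{-\frac12}\tilde{\bm{g}}(\bth^i)$ and $\bm{z}=\bm{W}^{\frac12}\tilde{\bd}$, Proposition \ref{prop:energy} reads
\begin{equation}
\label{eq:square}
\mathcal{E}(\bth^i+\bd)-\mathcal{E}(\bth^i)=2\bm{u}_i^{\ast}\bm{z}+c\,|\bm{z}|^2,
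\end{equation}
where $\bm{u}_i^{\ast}\bm{z}$ is real.
We substitute three steps $\bd$.
Each tends to zero, because $\bth^i\to\bth^{\star}$ and $\bm{g}(\bth^i)\to\bm{g}(\bth^{\star})=\bm{0}$.
Hence the corresponding values $c_1,c_2,c_3$ of $c$ tend to $1$.
Let $i$ be large.

The step $\bth^{\star}-\bth^i$ changes the energy by $-e_i$, and $2\bm{u}_i^{\ast}\bm{z}+c_1|\bm{z}|^2\ge-|\bm{u}_i|^2/c_1$ for every $\bm{z}$.
The Newton step has $\bm{z}=-\bm{u}_i$, so it lowers the energy by $(2-c_2)|\bm{u}_i|^2$, and this is at most $e_i$ by local minimality.
Therefore $(2-c_2)|\bm{u}_i|^2\le e_i\le|\bm{u}_i|^2/c_1$, which gives
\begin{equation}
\label{eq:before}
e_i=|\bm{u}_i|^2+o(|\bm{u}_i|^2).
\end{equation}

The step $\bth^{i+1}-\bth^i$ has $\bm{z}=\bm{M}_i\bm{u}_i-\bm{u}_i=\mathcal{O}(|\bm{u}_i|)$, by \eqref{eq:update}.
Completing the square in \eqref{eq:square},
\begin{equation}
\label{eq:change}
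e_{i+1}-e_i=|\bm{M}_i\bm{u}_i|^2-|\bm{u}_i|^2+(c_3-1)|\bm{z}|^2.
\end{equation}
The sum of \eqref{eq:before} and \eqref{eq:change} is
\begin{equation}
e_{i+1}=|\bm{M}_i\bm{u}_i|^2+o(|\bm{u}_i|^2).
\end{equation}
Dividing by \eqref{eq:before} gives $e_{i+1}/e_i\le\lVert\bm{M}_i\rVert_2^2+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rgn}]
Let $\bm{x}_i=\bth^{\star}-\bth^i$.
By \eqref{eq:energy} with $\bth=\bth^{\star}$, the ratio $e_i/|\bm{x}_i|^2$ eventually lies between two positive constants.
Now take $\bth^i$ as the base point.
Since $\hp_{\bth^i+\bm{x}_i}$ is a multiple of the ground state,
\begin{equation}
\hH\,\hp_{\bth^i+\bm{x}_i}=-e_i\,\hp_{\bth^i+\bm{x}_i}=\mathcal{O}(|\bm{x}_i|^2).
\end{equation}
Expand the left side to first order in $\bm{x}_i$ and pair with $\hp_j/\lVert\hp\rVert^2$, taking real parts if the parameters are real.
This gives $\bm{g}(\bth^i)+\bm{H}(\bth^i)\bm{x}_i=\mathcal{O}(|\bm{x}_i|^2)$.
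By \eqref{eq:update} and \eqref{eq:rgn},
\begin{equation}
\bm{P}_i\bm{x}_{i+1}=\bm{g}(\bth^i)+\bm{P}_i\bm{x}_i
=\mathcal{O}\big(|\bm{x}_i|^2+\epsilon_i^{-1}|\bm{x}_i|\big).
\end{equation}
The matrices $\bm{P}_i$ converge to $\bm{H}(\bth^{\star})$, which is positive definite because $\bm{W}$ is positive definite and $\bm{J}(\bth^{\star})=\bm{0}$.
Hence $\bm{x}_{i+1}$ obeys the same bound, and squaring it gives \eqref{eq:order}.
\end{proof}

\end{document}
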